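\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Convergence Proof for\\ Two-Stage Dual Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Flamm, Eichler, Warrington, and Lygeros for dual dynamic programming with a nonlinear first stage and a linear second stage. The theorem asserts finite termination however inexactly the first stage is solved, and local or global optimality of the output whenever the first-stage solver provides it. All three claims follow from one identity: the true cost is the first-stage objective plus a nonnegative residual, built from the slacks of the linear constraints. The algorithm stops exactly when this residual vanishes, which it must do as soon as a set of active constraints recurs. The proof uses no value function and no theory of polyhedra, and it allows arbitrary optimal multipliers. It gives a sharp bound of $2^q+1$ iterations for a second stage with $q$ inequalities. We also correct the printed formula for the intercept of the cuts.
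\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{easonal} storage systems, such as hydro reservoirs, are scheduled over horizons that are usually too long for an exact nonlinear model. One remedy is to keep the exact model for the first few timesteps and to linearize the rest \cite{Flamm2018}. The two parts can then be coordinated by Benders decomposition \cite{Benders1962}, whose multistage form is known as dual dynamic programming (DDP) \cite{Pereira1991}. Since nonlinear solvers seldom certify global optimality, it matters what such a scheme guarantees when they do not. Flamm, Eichler, Warrington, and Lygeros answer this in \cite[Theorem~1]{Flamm2019}: feasible first-stage solutions suffice for finite termination, and locally or globally optimal ones yield an output of the same quality.

Finite termination is traditionally proved in the dual space. Following \cite{Benders1962}, one shows that each cut is a lower bound on the second-stage value function and is tight where it was generated, and then counts the vertices of the dual polyhedron. This is the route taken in \cite{Flamm2019}, where the global statement is quoted from \cite{Flamm2018}. It requires a solver that returns vertices, a hypothesis that is explicit in, e.g., \cite{Guigues2018}. The hypothesis can be removed by counting faces: the dual optimal set is a face, and each face accounts for at most one cut. Fang, Yang, Byeon, and Wang use this argument in \cite[Appendix~A.2]{Fang2026}, and it is the closest to ours that we know.

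Here we work directly with primal trajectories. A single identity, \eqref{eq:identity} below, expresses the error of the cut model through the constraint slacks. Its zeros give termination, by the pigeonhole principle, and its sign gives both optimality statements. The value function, the dual polyhedron, and its vertices and faces all drop out. The only outside fact we use is the optimality condition for a linear program (LP), which specifies the multipliers that the algorithm receives.

The ingredients are classical. Lemma~\ref{lem:gap} is the usual formula for the LP duality gap. Classifying solutions by their active constraints is the standard way to count faces, and is the basis of multiparametric programming \cite{Gal1972}, which is connected to Benders cuts in \cite{Brahmbhatt2025}. Passing optimality through a tight lower bound is the idea used for the local statement in \cite{Flamm2019}. Our contribution is the reduction of the whole proof to one identity; we do not claim that termination with non-vertex multipliers is new.

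Section~\ref{sec:main} states the problem and the algorithm, including one necessary correction to the latter, and proves the theorem. Section~\ref{sec:error} derives error bounds from the same identity. Section~\ref{sec:examples} contains three small examples, and Section~\ref{sec:conclusion} concludes.

\section{Split-Horizon Problem and Convergence of DDP}\label{sec:main}

\subsection{Problem Formulation}

For a given initial state $x_0$, the underlying nonlinear program (NLP) is
\begin{equation}\label{eq:nlp}
\begin{aligned}
\min\quad & \sum_{t=0}^{T-1} g_t(x_t,u_t)+g_T(x_T)\\
\text{s.t.}\quad & x_{t+1}=f_t(x_t,u_t),\quad (x_t,u_t)\in\mathcal Z_t,\\
& t=0,\ldots,T-1.
\end{aligned}
\end{equation}
States and inputs are real vectors. No regularity is required of the dynamics $f_t$, the real-valued costs $g_t$, or the sets $\mathcal Z_t$.

\subsection{Two-Stage Approximation}

Fix $1\le T_1<T$. Write $w=(x_1,\ldots,x_{T_1},u_0,\ldots,u_{T_1-1})$ for a first-stage trajectory, $C_0(w)=\sum_{t<T_1}g_t(x_t,u_t)$ for its cost, and $\mathcal W$ for the set of those $w$ that satisfy the constraints of \eqref{eq:nlp} for $t<T_1$.

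The second stage starts from $\tilde x_{T_1}=x_{T_1}$ and has variables $y=(\tilde x_{T_1+1},\ldots,\tilde x_T,\tilde u_{T_1},\ldots,\tilde u_{T-1})$. For a full trajectory $z=(w,y)$, the second-stage cost and slacks are
\begin{align*}
J(z)&=\sum_{t=T_1}^{T-1}\bigl(c_t^\top\tilde x_t+d_t^\top\tilde u_t\bigr)+c_T^\top\tilde x_T,\\
s_t(z)&=h_t-E_t\tilde x_t-F_t\tilde u_t,\qquad T_1\le t<T.
\end{align*}
We stack the slacks into one vector $s(z)\in\mathbb R^q$. The split-horizon problem is
\begin{subequations}\label{eq:split}
\begin{align}
\min_{w\in\mathcal W,\;y}\quad & C(z)=C_0(w)+J(z)\\
\text{s.t.}\quad & \tilde x_{t+1}=A_t\tilde x_t+B_t\tilde u_t,\quad T_1\le t<T,\label{eq:dyn}\\
& s(z)\ge0.\label{eq:ineq}
\end{align}
\end{subequations}
Fixing $w$ and minimizing $J$ over $y$ gives the \emph{second-stage LP}. As in \cite{Flamm2019}, we assume complete recourse.

\begin{assume}\label{as:recourse}
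The second-stage LP is feasible for every $w\in\mathcal W$.
\end{assume}

With multipliers $\lambda=(\lambda_t)$ for \eqref{eq:dyn} and $\nu=(\nu_t)$ for \eqref{eq:ineq}, the Lagrangian of this LP is
\begin{equation*}
L(z)=J(z)-\nu^\top s(z)+\sum_{t=T_1}^{T-1}\lambda_t^\top(A_t\tilde x_t+B_t\tilde u_t-\tilde x_{t+1}).
\end{equation*}
An LP with an optimal solution $y$ has optimal multipliers, and every choice of them satisfies
\begin{equation}\label{eq:kkt}
\nabla_yL=0,\qquad \nu\ge0,\qquad \nu^\top s(w,y)=0.
\end{equation}
These are dual feasibility and complementary slackness \cite[Section~4.3]{Bertsimas1997}.

\subsection{Split-Horizon DDP Algorithm}

\begin{algorithm}[t]
\caption{Split-horizon DDP \cite{Flamm2019}, with corrected intercept}
\label{alg:ddp}
Start with $\mathcal H=\emptyset$ and $LB=-\infty$.
\begin{enumerate}
\item Obtain $w\in\mathcal W$ by minimizing $C_0$, possibly inexactly.
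\item Solve the second-stage LP at $w$, obtaining $y$ and $(\lambda,\nu)$.
\item Set $UB=J(w,y)$.
\item If $UB=LB$, stop and return $(w,y)$.
\item Add to $\mathcal H$ the cut $(a,b)$, where
\[
a=A_{T_1}^\top\lambda_{T_1}+E_{T_1}^\top\nu_{T_1}+c_{T_1},\quad
b=-\sum_{t=T_1}^{T-1}\nu_t^\top h_t.
\]
\item Obtain $w\in\mathcal W$ by minimizing, possibly inexactly,
\[
C_0(w)+\max_{(a,b)\in\mathcal H}(a^\top x_{T_1}+b).
\]
\item Set $LB=\max_{(a,b)\in\mathcal H}(a^\top x_{T_1}+b)$ and go to step 2.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:ddp} is the method of \cite{Flamm2019}, with the same step numbers and one correction. The intercept is printed there as $-\nu_{T_1}^\top h_{T_1}$. This agrees with step 5 when the second stage has a single timestep, but otherwise it can prevent termination (Section~\ref{sec:intercept}). The intercept in step 5 is evidently the intended one. By \eqref{eq:kkt} and the next lemma, it is the only value that makes the cut tight where it is generated, a property on which the proof in \cite{Flamm2019} relies.

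\begin{lemma}\label{lem:gap}
Let $(a,b)$ be formed from $(\lambda,\nu)$ in step 5. Then every $z$ that is feasible for \eqref{eq:split} satisfies
\[
J(z)=a^\top x_{T_1}+b+\nu^\top s(z).
\]
\end{lemma}

\begin{proof}
The function $L$ is affine in $(x_{T_1},y)$. Its constant term is $b$, its coefficient of $x_{T_1}$ is $a$, and its coefficient of $y$ is zero by \eqref{eq:kkt}. Under \eqref{eq:dyn}, it equals $J-\nu^\top s$.
\end{proof}

The following is Theorem~1 of \cite{Flamm2019}, with an iteration bound added. Each execution of step 2 begins an iteration.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:recourse} holds, that steps 1 and 6 return points of $\mathcal W$, and that step 2 is solved to optimality. Then Algorithm~\ref{alg:ddp} stops within $2^q+1$ iterations, and its output is feasible for \eqref{eq:split}. Moreover:
\begin{itemize}
\item[(a)] If step 6 returns local minimizers, the output is a local minimizer of \eqref{eq:split}.
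\item[(b)] If step 6 returns global minimizers, the output is a global minimizer of \eqref{eq:split}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $z^k=(w^k,y^k)$ and $\nu^k$ be the trajectory and multiplier after step 2 of iteration $k$. Each $z^k$ is feasible for \eqref{eq:split} by construction. For $k\ge2$, let $\Phi_k$ be the objective of the step 6 that produced $w^k$. Taking the maximum over the cuts in Lemma~\ref{lem:gap} gives, for every feasible $z=(w,y)$,
\begin{equation}\label{eq:identity}
C(z)-\Phi_k(w)=\min_{j<k}\,(\nu^j)^\top s(z)\ \ge\ 0.
\end{equation}
At $z=z^k$, the left side is the difference $UB-LB$ tested in step 4.

If iteration $2^q+1$ is reached, there are $j<k\le 2^q+1$ such that $s(z^j)$ and $s(z^k)$ have their zeros in the same positions. By \eqref{eq:kkt}, $\nu^j$ vanishes outside these positions, so $(\nu^j)^\top s(z^k)=0$. By \eqref{eq:identity}, the algorithm stops in iteration $k$.

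\textit{Proof of (a) and (b).} Let $k$ be the last iteration; $k\ge2$ because $LB=-\infty$ at first. Suppose that $w^k$ minimizes $\Phi_k$ over $\mathcal W\cap N$. The stopping test and \eqref{eq:identity} give
\[
C(z^k)=\Phi_k(w^k)\le\Phi_k(w)\le C(z)
\]
for every feasible $z=(w,y)$ with $w\in N$. Take $N$ to be a neighborhood of $w^k$ for (a), and the whole space for (b).
\end{proof}

The proof never asks how a solver chooses among its admissible answers. Randomized first-stage solvers, degenerate LPs, and the non-vertex multipliers of interior-point methods therefore need no separate treatment.

\section{Error Bound Relative to the Nonlinear Problem}\label{sec:error}

Identity \eqref{eq:identity} also shortens the comparison with \eqref{eq:nlp} made in Theorems~2 and~3 of \cite{Flamm2019}. Those results rest on a map from the linear model to the nonlinear one. The map is postulated there one timestep at a time, without reference to the dynamics or the terminal cost, but the proofs apply it to whole trajectories. The timestep version alone is insufficient (Section~\ref{sec:map}), so we state the version that is used.

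\begin{assume}\label{as:map}
There is a $\Delta\ge0$ with the following property. For each $w\in\mathcal W$, some map sends the feasible set of the second-stage LP onto the set of feasible continuations of $w$ in \eqref{eq:nlp}, and raises the cost of each trajectory, terminal cost included, by an amount in $[0,\Delta]$.
\end{assume}

In the notation of \cite{Flamm2019}, $\Delta=\sum_{t=T_1}^{T-1}\delta_t$. Let $k$ be the last iteration. We use the following optimal values, all understood as infima:
\begin{itemize}
\item $G_0$ is the value of \eqref{eq:nlp}, and $\underline G_0=\inf_{\mathcal W}\Phi_k$.
\item $G_{T_1}(x_{T_1})$ is the cost-to-go of \eqref{eq:nlp} from time $T_1$.
\item $\tilde G_{T_1}(x_{T_1})$ is the value of the second-stage LP.
\end{itemize}

\begin{theorem}\label{thm:error}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{as:map} hold and let step 6 be solved to $\epsilon$-optimality. Then
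\begin{align*}
\underline G_0\le G_0&\le C_0(w^k)+G_{T_1}(x^k_{T_1})\\
&\le\underline G_0+\epsilon+\Delta\le G_0+\epsilon+\Delta.
\end{align*}
\end{theorem}

\begin{proof}
Taking infima in Assumption~\ref{as:map} gives $\tilde G_{T_1}\le G_{T_1}\le\tilde G_{T_1}+\Delta$ at the final state of every $w\in\mathcal W$. Minimizing over $y$ in \eqref{eq:identity} therefore shows that $\Phi_k(w)\le C_0(w)+G_{T_1}(x_{T_1})$. The right side has infimum $G_0$ over $\mathcal W$, which gives the first, second, and last inequalities. For the third, optimality of $y^k$ and the stopping test yield
\[
C_0(w^k)+G_{T_1}(x^k_{T_1})\le C(z^k)+\Delta=\Phi_k(w^k)+\Delta,
\]
and $\Phi_k(w^k)\le\underline G_0+\epsilon$ by hypothesis.
\end{proof}

This chain contains the conclusions of both error theorems in \cite{Flamm2019}.

\section{Examples}\label{sec:examples}

The examples justify our two changes to the statements in \cite{Flamm2019} and show that the iteration bound is attained. None is needed for the proofs. In each, $T_1=1$, and all costs and second-stage data not mentioned are zero.

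\subsection{Intercept of the Cuts}\label{sec:intercept}

Take $T=3$, scalar variables, $x_1=0$, $d_2=1$, and $F_2=h_2=-1$. The second stage minimizes $\tilde u_2$ subject to $\tilde u_2\ge1$, so $UB=1$ in every iteration. With the intercept $-\nu_1h_1$, every cut is $(0,0)$. Hence $LB=0$ from the second iteration on, and the algorithm never stops. Step 5 instead gives $b=-\nu_2h_2=1$, and the algorithm stops in iteration 2.

\subsection{Map Between the Models}\label{sec:map}

Take $T=2$ and $x_1=u_0\in[1,2]$. In both models let $x_2=x_1$, with no further constraint at $t=1$. Set $g_2(x_2)=x_2$, while $c_2=0$. The identity map satisfies Assumption~2 of \cite{Flamm2019} with $\delta_1=0$. However, $\underline G_0=0$ and $G_0=1$, and an exact step 6 may return $x_1=2$, whose true cost is $2$. Both error bounds thus fail if only that assumption is imposed.

\subsection{Sharpness of the Iteration Bound}

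Take $T=2$, $x_1=u_0\in[-1,0]^q$, and $E_1=I$, so that $s(z)=-x_1$. List the subsets $S_1,\ldots,S_{2^q}$ of $\{1,\ldots,q\}$ in order of nonincreasing size, and let $\mathbf 1_S$ denote the indicator vector of $S$. For iteration $k\le2^q$, the solvers may return $x_1=\mathbf 1_{S_k}-\mathbf 1$, $y=0$, $\lambda=0$, and $\nu^k=\mathbf 1_{S_k}$. Indeed, this trajectory is feasible, the multipliers are dual feasible, and the primal and dual costs are both zero. For $j<k$,
\[
(\nu^j)^\top s(z^k)=|S_j\setminus S_k|>0.
\]
By \eqref{eq:identity}, the algorithm does not stop in any of the first $2^q$ iterations. The bound $2^q+1$ therefore cannot be lowered under the hypotheses of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

The error of the DDP cut model along a feasible trajectory is the least of the weighted slack sums defined by the stored multipliers. It is nonnegative, which transfers local and global optimality from the first stage to the split-horizon problem. It vanishes when an active set recurs, which forces termination.

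The exponential worst case above comes from adversarial solver choices, whereas the hydro experiments in \cite{Flamm2019} report only two to five cuts. Since the proof counts only the active sets that actually occur, a bound on their number for reservoir models could help to explain this difference.

\end{document}
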